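# Lower Bounds for Sampling and for Tractable Piecewise Linear Homogeneous CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodirsky, Mamino and Viola solve constraint satisfaction problems (CSPs) with piecewise linear homogeneous (PLH) relations by restricting the rationals to a finite sample. Their method runs in polynomial time for every PLH structure with totally symmetric polymorphisms of all arities. The exponent grows with the multiplicative rank $r$ of the coefficients. We show that, under the Strong Exponential Time Hypothesis (SETH), no algorithm avoids this growth.

For every $r\ge1$ we construct such a structure, of rank at most $r$, whose instances with $N$ constraints can be solved in time $\tilde O(N^{r+1})$ but, under SETH, not in time $O(N^{r+1-\varepsilon})$. The upper bound holds for all such structures defined without strict inequalities, and becomes $\tilde O(N^{r+2})$ in general. The hard structures retract onto structures that are max-closed for a linear order, but this is not the usual order of $\mathbb Q$. We also prove, unconditionally, that the sample size $O(d^{r+1})$ for $d$ variables is optimal, even for relations preserved by the usual minimum and maximum.

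## 1 Introduction

An instance of the *constraint satisfaction problem* for a relational structure $\mathfrak A$ is a finite conjunction of constraints, and the question is whether it can be satisfied in $\mathfrak A$. One of the simplest reasons for tractability is the existence of totally symmetric polymorphisms of all arities, such as the maximum operations of a linear order. For a fixed finite structure with this property, arc consistency solves the problem [8, 10], and it runs in linear time.

Over an infinite domain, arc consistency can be run on a *sample*: a finite structure that gives the same answers on all instances with at most $d$ variables. This approach is due to Bodirsky, Macpherson and Thapper [5]. Bodirsky, Mamino and Viola [6] constructed samples of polynomial size for *piecewise linear homogeneous* (PLH) structures, whose relations compare variables with constants and with rational multiples of other variables. They deduced that max-closed PLH CSPs and submodular PLH valued CSPs are in P. Their argument for CSPs uses the maximum only as a source of totally symmetric polymorphisms. The journal version [7] covers all PLH valued languages with fully symmetric fractional polymorphisms of all arities.

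The size of these samples depends on the *rank* of the multiplicative group generated by the coefficients.

**Example 1.1.** The relation $x\le\max(2y,4z)$ has rank 1, and the relation $x\le\max(2y,3z)$ has rank 2. Starting from the constant 1, at most $d$ multiplications by the coefficients produce $\Theta(d)$ different numbers in the first case and $\Theta(d^2)$ in the second.

Listing all these numbers can be wasteful. For instance, systems of inequalities $x\le cy$ are solved by linear programming, with an exponent that does not depend on the coefficients. One might hope that every PLH CSP solved by sampling and arc consistency has such an algorithm. We show that this would refute SETH, and we determine how far the method can be improved.

* **Samples.** For every $r\ge1$ there is a structure of rank at most $r$, preserved by the usual $\min$ and $\max$, whose samples need $\Omega(d^{r+1})$ elements (Theorem 3.1). The construction in [6] is therefore optimal up to a constant factor.
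* **Arbitrary algorithms.** For every $r\ge1$ there is a PLH structure $\mathfrak A_r$ of rank at most $r$, defined by equations and with totally symmetric polymorphisms of all arities (Theorem 4.1), whose CSP has no $O(N^{r+1-\varepsilon})$ algorithm unless SETH fails (Theorem 5.1). This is our main result. The same structures give W[P]-hardness when $r$ is a parameter and, for $r\ge2$, an unconditional lower bound for monotone circuits (Corollary 5.3 and Theorem 5.4).
* **A matching algorithm.** For PLH structures of rank at most $r$ with totally symmetric polymorphisms of all arities, sampling can be implemented in time $\tilde O(N^{r+2})$, whatever the arities of the relations. Without strict inequalities the time is $\tilde O(N^{r+1})$ (Theorem 6.1).

Thus, under SETH, every integer $k\ge2$ is the optimal exponent of some PLH CSP. The structures $\mathfrak A_r$ are not preserved by the usual maximum of $\mathbb Q$. For the max-closed and submodular classes of [6], our lower bound concerns the size of samples only.

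Unbounded exponents are no surprise for arbitrary infinite structures, whose CSPs realise every polynomial-time Turing degree [4]. Here they occur under one fixed tractability condition, with relations that are finite unions of affine subspaces. The closest earlier lower bound that we know is due to Fijalkow, Gawrychowski and Ohlmann [11]. They show that universal graphs for mean payoff games with $n$ vertices and $k$ weights may need $\Omega(n^{k-2})$ vertices. Their weights depend on $n$, and their bound applies to one family of algorithms. Bodirsky and Greiner [3] study sample sizes for first-order theories. Lagarias's hardness result for simultaneous Diophantine approximation [13] shows that max-closure does not by itself make the search of a long chain easy. That result uses integer variables and coefficients that are part of the input.

## 2 Constraints over the Rationals

All structures have a finite relational signature. We write $N$ for the number of constraints of an instance and $d$ for its number of variables. Every variable is assumed to occur in a constraint, so $d=O(N)$. Running times refer to a deterministic random access machine with words of logarithmic length. The notation $\tilde O$ hides polylogarithmic factors, and hidden constants may depend on the structure.

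### 2.1 Rank

A structure with domain $\mathbb Q$ is *PLH* if its relations are first-order definable in $(\mathbb Q;<,1,(c\,\cdot)_{c\in\mathbb Q})$. By quantifier elimination [6, Theorem 3.4], each such relation has a definition built with $\wedge$ and $\vee$ from atoms
$$x\ \sigma\ c\qquad\text{and}\qquad x\ \sigma\ cy,$$
where $\sigma\in\{<,\le,=,\ge,>\}$ and $c\in\mathbb Q$. In the first atom we call $c$ a *constant*. In the second we require $c\ne0$ and call it a *multiplier*.

**Definition 2.1.** A PLH structure has *rank at most $r$* if its relations have such definitions in which the absolute values of all multipliers lie in a subgroup of $(\mathbb Q_{>0},\cdot)$ with $r$ generators. It is *closed of rank at most $r$* if, in addition, these definitions use neither $<$ nor $>$.

### 2.2 Polymorphisms and Samples

A *polymorphism* of $\mathfrak A$ is an operation on its domain that preserves every relation when applied componentwise. It is *totally symmetric* if its value depends only on the set of its arguments.

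**Definition 2.2.** A *$d$-sample* for $\mathfrak A$ is a finite structure $\mathfrak B$ such that an instance with at most $d$ variables is satisfiable in $\mathfrak B$ if and only if it is satisfiable in $\mathfrak A$.

As in [6], we do not require a homomorphism from $\mathfrak B$ to $\mathfrak A$. This freedom can make samples smaller [3].

### 2.3 Results from Complexity Theory

SETH [12] states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$. We also use the following two results.

**Theorem 2.3** (Williams [16]). *If, for some $\delta>0$, satisfiability of Boolean circuits with $n$ inputs and $m$ gates can be decided in time $2^{(1-\delta)n}m^{O(1)}$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

**Theorem 2.4** (Alon–Boppana [2]). *For fixed $k\ge3$, monotone circuits of fan-in two that detect a $k$-clique in an $n$-vertex graph have size $\Omega((n/\log n)^k)$.*

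## 3 The Size of Samples

Let $p_1,\dots,p_r$ be distinct primes. Let $\mathfrak M_r$ be the structure on $\mathbb Q$ with the relations $x=1$, $x<y$, and $y=p_ix$ for $1\le i\le r$. It has rank at most $r$ and is preserved by $\min$ and $\max$. Its relations, viewed as $\{0,+\infty\}$-valued cost functions, are therefore submodular.

**Theorem 3.1.** *Let $r\ge1$. Every PLH structure of rank at most $r$ has $d$-samples with $O(d^{r+1})$ elements. Every $d$-sample for $\mathfrak M_r$ has $\Omega(d^{r+1})$ elements.*

The upper bound is the construction of [6, Lemmas 4.10 and 4.11]. We recall its proof, since Section 6 needs it in quantitative form.

**Lemma 3.2.** *Let $\mathfrak A$ be PLH of rank at most $r$. Put $e=r$ if $\mathfrak A$ is closed of rank at most $r$, and $e=r+1$ otherwise. In time $\tilde O(d^{e+1})$ one can compute a sorted set $D_d$ of $O(d^e)$ rationals, each with $O(d)$ bits, such that every satisfiable instance with at most $d$ variables has a solution in $D_d$.*

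*Proof.* Let $H$ consist of 1, the absolute values of the multipliers, and their inverses. Let $K$ consist of 1 and the absolute values of the non-zero constants. Let $g_1,\dots,g_r$ generate a group containing $H$. Let $C_d$ be the set of numbers $k\prod_i g_i^{n_i}$ with $k\in K$ and $|n_i|\le\alpha d$. We choose the constant $\alpha$ so that $C_d$ contains every product of an element of $K$ with at most $d$ elements of $H$.

Let $a$ be a solution of an instance. Replace the constraints by their definitions, and let $\Phi$ be the set of atoms that hold at $a$. Every assignment satisfying $\Phi$ is a solution. We look for one with the same signs and zeros as $a$. Given the signs, each atom of $\Phi$ either holds automatically, or compares $|x|$ with some $k\in K$, or compares $|x|$ with $h|y|$ for some $h\in H$. Here $x$ and $y$ are non-zero variables.

Make these comparisons non-strict and take logarithms. The result is a non-empty polyhedron, and a minimal face of it is the solution set of some of the comparisons turned into equations. Consider the graph that these equations define on the variables. In each component, either some variable is fixed to an element of $K$, or the component can be rescaled so that some variable equals 1. Hence the non-strict system has a solution $|x|=c_x$ with all $c_x\in C_d$. In the closed case we take $D_d=\{0\}\cup\pm C_d$.

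In general, choose integers $j_x\in[-d,d]$ such that $0$ and the $j_x$ are ordered in the same way as $1$ and the ratios $|a_x|/c_x$, including ties. Put $|x|=c_x(1+j_x\theta)$, where $\theta>0$. A comparison whose sides are equal at $c$ now has the same outcome as at $a$. If the sides differ at $c$, they differ by a factor of at least $1+2^{-O(d)}$, because both have $O(d)$ bits. So a suitable $\theta=2^{-O(d)}$, depending only on $\mathfrak A$ and $d$, preserves these comparisons as well. We take
$$D_d=\{0\}\cup\{\pm c(1+j\theta): c\in C_d,\ j\in\mathbb Z,\ |j|\le d\}.$$
Computing an element, or comparing two elements, takes time $\tilde O(d)$. ∎

*Proof of Theorem 3.1.* The substructure on $D_d$ is a $d$-sample, which proves the upper bound.

Let $\mathfrak B$ be a $d$-sample for $\mathfrak M_r$, where $d\ge8$, and put $k=\lfloor d/8\rfloor$. Let $c_1<\dots<c_s$ be the products of at most $k$ factors from $\{p_1,\dots,p_r\}$, so that $s=\binom{k+r}{r}$. For each $i<s$ there is a satisfiable instance $\phi_i$ that builds $c_i$ and $c_{i+1}$ from 1 and requires
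$$c_i<z_{i,1}<\dots<z_{i,k}<c_{i+1}.$$
It has at most $3k+1\le d/2$ variables. Take these instances on disjoint sets of variables, and fix a solution of each in $\mathfrak B$.

Suppose that two distinct variables $z_{i,j}$ and $z_{i',j'}$ receive the same value. Identify them in $\phi_i\wedge\phi_{i'}$. The resulting instance has at most $d$ variables and is satisfiable in $\mathfrak B$, but not in $\mathfrak M_r$. This is a contradiction, so $\mathfrak B$ has at least $k(s-1)=\Omega(d^{r+1})$ elements. ∎

## 4 A Tractable Structure That Can Guess

Theorem 3.1 says nothing about other algorithms, and indeed linear programming solves $\mathrm{CSP}(\mathfrak M_r)$. We now construct the structures $\mathfrak A_r$ used in the remaining lower bounds. The goal of this section is to show that they are tractable.

**Theorem 4.1.** *For every $r\ge1$, the structure $\mathfrak A_r$ of Definition 4.4 is closed of rank at most $r$. It retracts onto a substructure that is preserved by the maximum of a linear order. Consequently, it has totally symmetric polymorphisms of all arities.*

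A solution will describe a path in a tree with $\Theta(n^r)$ nodes up to depth $n$, and will carry bits along this path. Each bit is stored in a single number together with the current node. A linear order can then compare nodes first, and compare bits only when the nodes agree.

### 4.1 An Ordered Tree

Let $e_1,\dots,e_r$ be the unit vectors of $\mathbb N^r$, where $0\in\mathbb N$, and let $e_0=0$. For $u\ne0$ let $\lambda(u)$ be the largest $j$ with $u_j>0$, and let $\lambda(0)=0$. The *parent* of $u$ is $\pi(u)=u-e_{\lambda(u)}$, so the root $0$ is its own parent. For $u,v\in\mathbb N^r$ we have
$$\pi(v)=u\iff v=u+e_j\text{ for some }j\ge\lambda(u),\tag{1}$$
and in this case $j=\lambda(v)$.

Write $|u|$ for the sum of the coordinates of $u$. Put $v\prec w$ if $|v|<|w|$, or if $|v|=|w|$ and $v$ is lexicographically smaller than $w$.

**Lemma 4.2.** *If $v\prec w$, then $\pi(v)\preceq\pi(w)$.*

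*Proof.* This is clear if $v=0$ or $0<|v|<|w|$. Suppose that $|v|=|w|$, and let $i$ be the first coordinate in which they differ. Then $v_i<w_i$, so $\lambda(v)>i$ and $\lambda(w)\ge i$. Hence $\pi(v)$ and $\pi(w)$ have the same sum, agree before coordinate $i$, and satisfy
$$\pi(v)_i=v_i\le w_i-1\le\pi(w)_i.$$
If $\pi(v)_i<\pi(w)_i$, we are done. Otherwise $\lambda(w)=i$, so $\pi(w)$ vanishes after coordinate $i$. As the sums are equal, $\pi(v)=\pi(w)$. ∎

### 4.2 Encoding the Tree in $\mathbb Q$

Put $\kappa=2r+2$. Let $q_0=1$, let $q_1=2^{4\kappa}$, and let $q_2,\dots,q_r$ be the first $r-1$ odd primes. For $0\le i\le r$, $b\in\{0,1\}$ and $u\in\mathbb N^r$ define
$$t_{i,b}=2^{\kappa+2i+b},\qquad \langle u\rangle=\prod_{j=1}^r q_j^{u_j},\qquad \langle u,b\rangle=t_{\lambda(u),b}\,\langle u\rangle .$$
We think of $\langle u,b\rangle$ as the bit $b$ stored at the node $u$. Let $S$ be the set of all numbers $\langle u\rangle$ and $\langle u,b\rangle$.

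For $x\in S$ let $\nu(x)\in[0,4\kappa)$ be the exponent of 2 in $x$, reduced modulo $4\kappa$. Then
$$\nu(\langle u\rangle)=0,\qquad \nu(\langle u,b\rangle)=\kappa+2\lambda(u)+b\in[\kappa,2\kappa-1].$$
By unique factorisation, different expressions $\langle u\rangle$, $\langle u,b\rangle$ therefore denote different numbers.

**Lemma 4.3.** *If $x,y\in S$ and $y=t_{i,b}\,x$, then $x=\langle u\rangle$ and $y=\langle u,b\rangle$ for some $u$ with $\lambda(u)=i$.*

*Proof.* The integer $\nu(y)-\nu(x)-(\kappa+2i+b)$ is divisible by $4\kappa$ and has absolute value less than $4\kappa$, so it is zero. Thus $\nu(y)-\nu(x)\ge\kappa$, which forces $\nu(x)=0$ and $\nu(y)=\kappa+2i+b$. So $x=\langle u\rangle$ and $y=\langle v,b\rangle$ with $\lambda(v)=i$. Dividing by $t_{i,b}$ gives $u=v$. ∎

**Definition 4.4.** The structure $\mathfrak A_r$ has domain $\mathbb Q$ and the following relations, where $0\le\ell\le r$:

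$$\begin{aligned}
\mathrm{Root}(x,y):\quad& x=1\wedge y=t_{0,0},\\
\mathrm{Step}_\ell(x,y;x',y'):\quad& x=0\vee y=0\vee\bigvee\big(y=t_{i,b}x\wedge x'=q_jx\wedge y'=t_{j,b'}x'\big),\\
\mathrm{Or}(x,y,z;w):\quad& x=0\vee y=0\vee z=0\vee\bigvee\big(y=t_{i,a}x\wedge z=t_{i,b}x\wedge w=t_{i,c}x\big),\\
\mathrm{True}(x,y):\quad& x=0\vee y=0\vee\bigvee_{0\le i\le r}y=t_{i,1}x .
\end{aligned}$$

In $\mathrm{Step}_\ell$ the disjunction ranges over all $0\le i\le j\le r$ and bits $b,b'$ such that $b'\le b$ or $i<j=\ell$. In $\mathrm{Or}$ it ranges over all $0\le i\le r$ and bits $a,b,c$ with $c\le\max(a,b)$.

We call the arguments before a semicolon *inputs*. Both arguments of $\mathrm{True}$ are inputs, and $\mathrm{Root}$ has none. Each relation contains all tuples that have an input equal to 0.

**Lemma 4.5.** *The tuples of these relations whose inputs all lie in $S$ are exactly the following.*

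1. *For $\mathrm{Root}$: the tuple $(\langle0\rangle,\langle0,0\rangle)$.*
2. *For $\mathrm{Step}_\ell$: the tuples $(\langle\pi(v)\rangle,\langle\pi(v),b\rangle;\langle v\rangle,\langle v,b'\rangle)$ such that $b'\le b$ or $\lambda(\pi(v))<\lambda(v)=\ell$.*
3. *For $\mathrm{Or}$: the tuples $(\langle u\rangle,\langle u,a\rangle,\langle u,b\rangle;\langle u,c\rangle)$ such that $c\le\max(a,b)$.*
4. *For $\mathrm{True}$: the tuples $(\langle u\rangle,\langle u,1\rangle)$.*

*In particular, all entries of such a tuple lie in $S$.*

*Proof.* The first item is immediate. In the other cases the inputs are non-zero, so one of the disjuncts involving $t_{i,\cdot}$ holds. By Lemma 4.3, $x=\langle u\rangle$ with $\lambda(u)=i$, and the other inputs are the indicated bits stored at $u$. This settles $\mathrm{Or}$ and $\mathrm{True}$. For $\mathrm{Step}_\ell$ we have $x'=\langle v\rangle$, where $v=u+e_j$ and $j\ge\lambda(u)$. By (1), $\pi(v)=u$ and $\lambda(v)=j$, so $y'=\langle v,b'\rangle$. Conversely, each listed tuple satisfies the corresponding disjunct. ∎

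*Proof of Theorem 4.1.* The definitions use only equations, and all multipliers lie in the group generated by $2,q_2,\dots,q_r$.

Let $\rho\colon\mathbb Q\to S\cup\{0\}$ fix $S$ and send every other number to 0. Consider a tuple in one of the relations. If its inputs lie in $S$, then $\rho$ fixes it, by Lemma 4.5. Otherwise its image has an input equal to 0, and so belongs to the relation. Hence $\rho$ is a retraction.

Order $S\cup\{0\}$ as follows. For each $u$ form the block $\langle u\rangle\sqsubset\langle u,0\rangle\sqsubset\langle u,1\rangle$, arrange the blocks according to $\prec$, and make 0 the largest element. We claim that $\max_\sqsubset$ preserves the relations restricted to $S\cup\{0\}$.

Take two tuples of a relation. If one has an input equal to 0, then so does their maximum. Otherwise both are listed in Lemma 4.5. There is nothing to check for $\mathrm{Root}$. For $\mathrm{Or}$ and $\mathrm{True}$, if the nodes differ, then the tuple at the larger node is the maximum. If the nodes agree, the maximum acts on the bits and preserves the conditions on them.

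For $\mathrm{Step}_\ell$, let the tuples have parameters $(v,b,b')$ and $(w,c,c')$, with $w\preceq v$. If $w=v$, their maximum has parameters $(v,\max(b,c),\max(b',c'))$, and these are admissible. If $w\prec v$, then $\pi(w)\preceq\pi(v)$ by Lemma 4.2. The maximum thus has parameters $(v,\hat b,b')$ with $\hat b\ge b$, and these are admissible too. This proves the claim.

For every $k$, the operation $(x_1,\dots,x_k)\mapsto\max_\sqsubset(\rho(x_1),\dots,\rho(x_k))$ is now a totally symmetric polymorphism of $\mathfrak A_r$. ∎

### 4.3 Why 0?

The set $S$ is not PLH, since it is not a finite union of intervals. So we cannot restrict the relations to $S$. Outside $S$, the equations in $\mathrm{Step}_\ell$ can give a number several parents, and Lemma 4.2 does not apply. The disjuncts involving 0 make these numbers irrelevant, because any of them can be replaced by 0. On the other hand, variables reached from $\mathrm{Root}$ by passing from inputs to the remaining arguments are forced into $S$. Our reductions use only such variables.

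## 5 Lower Bounds for Algorithms and Circuits

**Theorem 5.1.** *Let $r\ge1$ and $0<\varepsilon<1$. Suppose that $\mathrm{CSP}(\mathfrak A_r)$ can be solved in time $O(N^{r+1-\varepsilon})$. Then satisfiability of Boolean circuits with $n$ inputs and $m\ge n$ gates can be decided in time*
$$2^{(1-\varepsilon/(r+1))n}\,m^{O(1)}.$$
*In particular, SETH fails and $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

A totally symmetric polymorphism is a fully symmetric fractional polymorphism of the associated $\{0,+\infty\}$-valued language. So the bound also applies to the class of valued CSPs shown to be tractable in [7].

All results of this section follow from one reduction. In its statement, a monotone circuit has binary OR gates and AND gates of arbitrary positive fan-in, and $\vee$ acts on vectors componentwise.

**Lemma 5.2.** *Let $L_1,\dots,L_r$ be non-empty lists of vectors in $\{0,1\}^p$, of total length $M$. Let $C$ be a monotone circuit with $p\ge1$ inputs, $n_C$ gates and $w_C$ wires. There is an instance of $\mathrm{CSP}(\mathfrak A_r)$ with $O(pM+n_C)$ variables and $O(pM+w_C)$ constraints that is satisfiable if and only if*
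$$C(a_1\vee\dots\vee a_r)=1\quad\text{for some }a_1\in L_1,\dots,a_r\in L_r.$$
*It can be computed in linear time, and the hidden constants do not depend on $r$.*

*Proof.* Concatenate $L_1,\dots,L_r$, in this order, into a sequence $a^1,\dots,a^M$. Let $\ell(s)$ be the index of the list to which position $s$ belongs. Introduce variables $x_s$ and $y_{s,c}$ for $0\le s\le M$ and $1\le c\le p$, and a variable $z_g$ for each gate $g$. When $g$ is the $c$-th input of $C$, let $z_g$ denote $y_{M,c}$. The constraints are:

* $\mathrm{Root}(x_0,y_{0,c})$ for all $c$;
* $\mathrm{Step}_\ell(x_{s-1},y_{s-1,c};x_s,y_{s,c})$ for all $s\ge1$ and all $c$, where $\ell=\ell(s)$ if $a^s_c=1$, and $\ell=0$ otherwise;
* $\mathrm{Or}(x_M,z_{g'},z_{g''};z_g)$ for each OR gate $g$ with predecessors $g',g''$;
* $\mathrm{Or}(x_M,z_{g'},z_{g'};z_g)$ for each wire from $g'$ into an AND gate $g$;
* $\mathrm{True}(x_M,z_g)$ for the output $g$.

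Suppose that suitable vectors $a_1,\dots,a_r$ occur at positions $s_1<\dots<s_r$. Let $j_s$ be the number of indices $\ell$ with $s_\ell\le s$. Define $u^0=0$ and $u^s=u^{s-1}+e_{j_s}$. By (1), $\lambda(u^s)=j_s$ and $\pi(u^s)=u^{s-1}$. Put $x_s=\langle u^s\rangle$, and let $y_{s,c}$ store at $u^s$ the $c$-th entry of $a_1\vee\dots\vee a_{j_s}$, which is 0 when $j_s=0$. Let $z_g$ store at $u^M$ the value of $g$ on input $a_1\vee\dots\vee a_r$.

The bit of $y_{s,c}$ exceeds that of $y_{s-1,c}$ only if $s=s_\ell$ for some $\ell$ and $a^s_c=1$. In that case the constraint is $\mathrm{Step}_\ell$ and $\lambda(u^{s-1})<\lambda(u^s)=\ell$. By Lemma 4.5, all constraints hold.

Conversely, take a solution. Apply Lemma 4.5 inductively, first along $s$ and then through the circuit. It shows that $x_s=\langle u^s\rangle$ for nodes with $u^0=0$ and $\pi(u^s)=u^{s-1}$. It also shows that $y_{s,c}$ stores a bit at $u^s$, and that $z_g$ stores a bit at $u^M$.

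The sequence $\lambda(u^s)$ is non-decreasing. For each $\ell\ge1$ there is therefore at most one $s$ with $\lambda(u^{s-1})<\lambda(u^s)=\ell$. If this $s$ exists and $\ell(s)=\ell$, put $a_\ell=a^s$. Otherwise choose $a_\ell\in L_\ell$ arbitrarily.

Suppose that $y_{M,c}$ stores 1. Since $y_{0,c}$ stores 0, the bit increases at some step $s$. The relation $\mathrm{Step}_0$ permits no increase, so $a^s_c=1$ and $\lambda(u^{s-1})<\lambda(u^s)=\ell(s)$. Hence $a^s$ is one of the chosen vectors. The input bits are thus bounded above by $a_1\vee\dots\vee a_r$. By induction, the bit of each $z_g$ is at most the value of $g$ on this vector. The output bit is 1, so $C(a_1\vee\dots\vee a_r)=1$. ∎

We combine the lemma with the standard splitting of the variables into blocks [14, 15].

*Proof of Theorem 5.1.* Take a circuit of fan-in two. By De Morgan's laws, rewrite it as a monotone circuit $C_0$ of size $O(m)$ in the $2n$ literals. Split its variables into $r+1$ blocks of size at most $\lceil n/(r+1)\rceil$.

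For $\ell\le r$, let $L_\ell$ contain one vector for each assignment to block $\ell$, namely the indicator vector of the literals made true by that assignment. Append the two entries $0,1$ to every vector, so that both constants are available as inputs. For each assignment to the last block, take a copy of $C_0$ with that assignment substituted. Let $C$ be the disjunction of these copies.

Lemma 5.2 yields an instance with $N=O(2^{n/(r+1)}m)$ constraints that is satisfiable exactly when the given circuit is. Building and solving it takes the stated time. A $k$-CNF formula without repeated clauses has a circuit of size $n^{O(k)}$, so SETH fails. The last assertion follows from Theorem 2.3. ∎

The formulas defining $\mathfrak A_r$ can be written down in time polynomial in $r$. The next statement therefore also applies when the structure is part of the input.

**Corollary 5.3.** *Given $r$ in unary and an instance of $\mathrm{CSP}(\mathfrak A_r)$, deciding satisfiability is NP-hard. It is W[P]-hard with parameter $r$.*

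*Proof.* In Lemma 5.2, let every list consist of the $p$ unit vectors, and let $r\le p$. By monotonicity, the instance is satisfiable if and only if $C$ accepts an input with exactly $r$ ones. This problem contains Hitting Set, and it is W[P]-complete [1]. ∎

Arc consistency is a monotone procedure: additional constraints can only delete more values. For monotone computations, the growth of the exponent needs no hypothesis. Let $U_{r,d}$ be the Boolean function that has one input for each possible $\mathfrak A_r$-constraint on $d$ given variables, and that equals 1 when the selected constraints are unsatisfiable.

**Theorem 5.4.** *For fixed $r\ge2$, monotone circuits of fan-in two for $U_{r,d}$ have size $\Omega\big(d^{r+1}/(\log d)^{2r+2}\big)$.*

*Proof.* Let $G$ be a graph on $n\ge2$ vertices. We apply Lemma 5.2 to vectors consisting of $r$ blocks of length $2\lceil\log_2n\rceil$. For each vertex $v$, the list $L_\ell$ contains the vector whose $\ell$-th block holds the binary code of $v$ followed by its complement, and whose other blocks are zero. A choice from the lists is thus a choice of vertices $v_1,\dots,v_r$.

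For each $\ell$ and $v$, the truth values $[v_\ell=v]$ and $[v_\ell\ne v]$ are computed by $O(\log n)$ monotone gates. Let $A_{\ell,w}$ be an AND gate with a wire from $[v_\ell\neq v]$ whenever $v=w$ or $v$ is not adjacent to $w$. It tests whether $v_\ell$ is adjacent to $w$. The circuit
$$\bigwedge_{\ell<\ell'}\ \bigvee_w\big([v_{\ell'}=w]\wedge A_{\ell,w}\big)\ \wedge\ \bigvee_w\bigwedge_\ell A_{\ell,w}$$
accepts some choice if and only if $G$ has an $(r+1)$-clique.

The resulting instance has $O(n\log n)$ variables, and they do not depend on $G$. Each possible constraint is always present, or never present, or present exactly when one particular pair is a non-edge. Choose $n=\Theta(d/\log d)$ so that there are at most $d$ variables. By substitution, a monotone circuit for $U_{r,d}$ becomes a monotone circuit that reads the non-edges and detects the absence of an $(r+1)$-clique. Exchanging AND with OR, and 0 with 1, gives one that reads the edges and detects such a clique. Theorem 2.4 completes the proof. ∎

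## 6 A Matching Algorithm

**Theorem 6.1.** *Let $\mathfrak A$ be a PLH structure with totally symmetric polymorphisms of all arities. If $\mathfrak A$ has rank at most $r$, then $\mathrm{CSP}(\mathfrak A)$ can be solved in time $\tilde O(N^{r+2})$. If it is closed of rank at most $r$, then time $\tilde O(N^{r+1})$ suffices.*

A relation of arity $k$ may have $|D_d|^k$ tuples in the sample, so we cannot afford to list them. We decompose it instead. A *path relation* is defined, after a permutation of its variables, by a formula
$$\bigwedge_{i\le k}x_i\in I_i\ \wedge\ \bigwedge_{i<k}E_i(x_i,x_{i+1}),$$
where the sets $I_i$, all rows $\{b:E_i(a,b)\}$ and all columns $\{a:E_i(a,b)\}$ are intervals. The relations $E_i$ need not be PLH.

**Lemma 6.2.** *Every PLH relation $R\subseteq\mathbb Q^k$ is a finite union of path relations with the following property. Given a sorted set $D$ of polynomially many (in $d$) rationals with $O(d)$ bits each, the endpoints within $D$ of the sets $I_i$, and of all rows and columns indexed by $D$, can be computed in time $\tilde O(d|D|)$.*

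*Proof.* Partition $\mathbb Q^k$ into finitely many boxes $I_1\times\dots\times I_k$ on which the signs of the variables and the truth values of the one-variable atoms are constant. It suffices to treat one box. Variables that vanish on it can be attached to the end of the path by the full binary relation, so we ignore them. Membership in $R$ then depends only on the outcomes of comparisons between $|x_i|$ and $h|x_j|$. Here $i\ne j$, and $h$ ranges over the finite set $H=H^{-1}$ from the proof of Lemma 3.2.

For a rational $\beta>1$ put $\Lambda=\{\log_\beta h:h\in H\}$. Fix $\beta$ so close to 1 that every non-zero sum of at most $k$ elements of $\Lambda$, with repetitions allowed, has absolute value greater than $2k$. In the coordinates $\xi_i=\log_\beta|x_i|$, the comparisons are between $\xi_i-\xi_j$ and elements $\gamma\in\Lambda$.

Let $x$ be a point of $R$ in the box. Form a multigraph on the coordinates, with an edge $(i,j,\gamma)$ whenever $|\xi_i-\xi_j-\gamma|<2$, and choose a spanning forest. There are shifts $s_i$, each a sum of fewer than $k$ elements of $\Lambda$, such that $s_i-s_j=\gamma$ on all forest edges. Put $\eta_i=\xi_i-s_i$. Each comparison is now between $\eta_i-\eta_j$ and $\gamma'=\gamma-s_i+s_j$.

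Along a forest edge, $\eta$ changes by less than 2. So if $(i,j,\gamma)$ is any edge, then $|\gamma'|<2+2(k-1)=2k$. Following the forest path from $i$ to $j$ also expresses $\gamma'$ as a sum of at most $k$ elements of $\Lambda$, and hence $\gamma'=0$. Every comparison therefore satisfies
$$\gamma'=0\qquad\text{or}\qquad|\eta_i-\eta_j-\gamma'|\ge2.\tag{2}$$

Fix an integer $W>1+2k\max_{\gamma\in\Lambda}|\gamma|$, so that always $|\gamma'|<W-1$. Renumber the coordinates so that $\eta_1\le\eta_2\le\cdots$. For each consecutive pair, record whether $\eta_i=\eta_{i+1}$, and record the *gap*
$$\min\big(W,\ \lfloor\eta_{i+1}\rfloor-\lfloor\eta_i\rfloor\big).$$
Let $P$ be the set of points in the box that, with the same shifts and numbering, give a non-decreasing sequence with the same records. Since $\eta_i$ is strictly monotone in $x_i$ on $I_i$, the set $P$ is a path relation. It contains $x$, and only finitely many sets $P$ arise as $x$ varies.

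To show $P\subseteq R$, we check that each comparison has the same outcome throughout $P$.

* If $\gamma'=0$, the recorded equalities and the numbering determine the outcome.
* If some gap between $i$ and $j$ equals $W$, then $\eta_i-\eta_j$ has constant sign on $P$ and absolute value greater than $W-1>|\gamma'|$.
* Otherwise $\lfloor\eta_i\rfloor-\lfloor\eta_j\rfloor$ is constant on $P$. Then $\eta_i-\eta_j$ differs from its value at $x$ by less than 2, and the outcome is constant by (2).

Finally, for $x_i\in D$ the number $\beta^{\eta_i}=|x_i|\beta^{-s_i}$ is a rational with $O(d)$ bits. We find $\lfloor\eta_i\rfloor$ by binary search over the powers of $\beta$, and each endpoint by binary search in $D$. Each search takes time $\tilde O(d)$. ∎

*Proof of Theorem 6.1.* Compute the set $D=D_d$ of Lemma 3.2. We maintain a list $D_x\subseteq D$ for each variable $x$, initially equal to $D$. A value $a$ is *supported* at position $i$ of a constraint $R(x_1,\dots,x_k)$ if it is the $i$-th entry of a tuple in $R\cap(D_{x_1}\times\dots\times D_{x_k})$.

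For each constraint we build a monotone circuit that reads the bits $[a\in D_{x_i}]$ and outputs which values are supported. By Lemma 6.2, it suffices to do this for a path relation and take a disjunction. Let $X_i(a)=[a\in D_{x_i}\cap I_i]$, and put
$$F_1(a)=X_1(a),\qquad F_{i+1}(b)=X_{i+1}(b)\wedge\bigvee_{a\in D:\,E_i(a,b)}F_i(a).$$
Define $F'_i$ in the same way from the other end of the path. Then $a$ is supported at position $i$ exactly when $F_i(a)\wedge F'_i(a)$ holds.

Each disjunction above ranges over an interval of $D$. It is therefore a disjunction of $O(\log|D|)$ nodes of a balanced OR tree with leaves $F_i(a)$. So the circuits of all constraints together have $\tilde O(N|D|)$ wires. The endpoints of the intervals are computed once for each relation of $\mathfrak A$.

Evaluate the circuits. As long as some value is unsupported, delete it from the corresponding list and propagate the change. Each gate changes at most once, from 1 to 0. If OR gates keep a count of their true inputs, as in the linear-time algorithm for Horn formulas [9], the total time is linear in the number of wires. We accept if all lists remain non-empty.

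The correctness argument is that of [5]. A satisfiable instance has a solution in $D$, and no value of this solution is ever deleted. Conversely, suppose that the final lists are non-empty. Let $k^*$ be the largest arity in $\mathfrak A$, and let $f$ be a totally symmetric polymorphism of arity $k^*|D|$. Assign to $x$ the value of $f$ on any tuple whose set of entries is $D_x$. For each constraint $R(x_1,\dots,x_k)$, choose one supporting tuple for every position and every remaining value. These are at most $k^*|D|$ tuples of $R$, and their $i$-th entries form exactly the set $D_{x_i}$. Applying $f$ to them, with repetitions if necessary, shows that the constraint is satisfied.

Since $d=O(N)$, the total time is $\tilde O(N^{e+1})$, with $e$ as in Lemma 3.2. ∎

## 7 Conclusion and Outlook

Under SETH, the optimal worst-case exponent is exactly $r+1$ for closed PLH structures of rank at most $r\ge1$ with totally symmetric polymorphisms of all arities. Sampling with arc consistency attains it. The size of the samples in [6] is optimal without any hypothesis.

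Two questions remain open. With strict inequalities, our bounds leave the exponent between $r+1$ and $r+2$. Theorem 3.1 shows that the additional factor is needed in the sample, but we do not know whether it is needed in the running time. The second question concerns PLH structures preserved by the usual maximum of $\mathbb Q$. Can their CSPs be solved with an exponent independent of the rank? By Theorem 3.1, such an algorithm could not write down a sample. By Theorem 5.1, unless SETH fails, it would have to use more about the maximum than its total symmetry.
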